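# Optimal Round Bounds for Sup-Norm Adaptation under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a density of unknown smoothness from $n$ users under $\alpha$-local differential privacy, in sup-norm and in every $L_r$ loss of the sparse zone. With $N=n\alpha^2$, the minimax rate for these losses is a power of $\log N/N$. Known adaptive estimators miss this rate by logarithmic factors, and whether that can be avoided has been open. We show that the answer depends on the number of rounds of interaction. With $R$ rounds, the optimal adaptive rate is the same power of $\log N\cdot\log^{(R)}N/N$, where $\log^{(R)}$ is the $R$-fold iterated logarithm. Adaptation is therefore free if and only if at least $\log^*N-O(1)$ rounds are available. Our protocol takes one bit from each user, and our lower bound covers fully interactive protocols.

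## 1 Introduction

In classical density estimation, a statistician sees a sample from a smooth density and must choose the resolution at which to estimate it. The right resolution depends on the smoothness, which is rarely known. An estimator is *adaptive* if it performs well over a range of smoothness levels at once. For the sup-norm, adaptation costs only a constant factor: one estimates the wavelet coefficients at all resolutions and keeps the large ones (Donoho et al., 1996; Giné and Nickl, 2009).

Under *local differential privacy* (LDP), users randomize their data before releasing anything (Duchi et al., 2018). The same sample can then no longer serve all resolutions at full accuracy. There are about $\log N$ candidate resolutions, and dividing the users among them shrinks the effective sample size by that factor.

Interaction could help, since early answers can guide later questions. The sup-norm makes this difficult. Its error can be caused by a single large coefficient among polynomially many, which an initial survey of all resolutions is too noisy to locate. This loss is the relevant one when an estimate must be accurate everywhere, for example when looking for local peaks in location or health data. Each round also means waiting for a new group of users, so we want to know how much each additional round gains.

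### 1.1 Related Work and Contribution

Butucea et al. (2020) studied LDP density estimation over univariate Besov classes under $L_r$ loss. They proved minimax lower bounds with two regimes, a dense zone for small $r$ and a sparse zone for large $r$. Their non-interactive adaptive estimator matches these bounds up to a power of $\log n$. In their Section 6 they ask whether, and how, this loss can be avoided. Randrianarisoa et al. (2025) raise the question again.

Cai et al. (2025) treated two losses. For the $L_2$ loss, they showed that non-interactive adaptation costs one logarithm. At a single point fixed in advance, they showed that it costs the same logarithm as without privacy. To our knowledge, the question has remained open for the sup-norm and the rest of the sparse zone.

We settle it in this zone, in every dimension $d$ and for every number of rounds. For Hölder densities of unknown smoothness $s$, the optimal sup-norm rate is $(\Lambda/N)^{s/(2s+2d)}$, with $\Lambda$ as follows.

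| Rounds | $1$ | $2$ | $R$ | $\log^*N$ or more |
|---|---|---|---|---|
| $\Lambda$ | $\log^2N$ | $\log N\log\log N$ | $\log N\log^{(R)}N$ | $\log N$ |

When $s$ is known, one round already gives the optimal $\Lambda=\log N$. The need for interaction thus comes entirely from adaptation.

Our protocol, *masked multiscale screening* (MMS), repeatedly discards coefficients that look small and measures the rest more accurately. It has two new components:

- The remaining wavelets can overlap heavily at some points, which increases the privacy noise. We cut these points out of their supports and restore their vanishing moments.
- Screening can miss a few large coefficients when there are many. In that case a randomly thinned screening finds their resolution one round early.

### 1.2 Paper Structure

Section 2 gives the model, the lower bounds and two basic tools. Section 3 presents MMS and its guarantee, and Section 4 analyzes it. Appendix A discusses further literature, including the origins of the techniques we use. The remaining appendices contain the deferred proofs.

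## 2 Problem Formulation

Users $i=1,\dots,n$ hold independent samples $X_i$ from a density $f$ on $[0,1)^d$. Let $\alpha\in(0,1]$ and $N=n\alpha^2$.

An *$R$-round protocol* starts from a public random seed $H_0$. In round $t$, user $i$ sends a message $Z_{it}$ with density $Q_{it}(\cdot\mid X_i,H_{t-1})$ with respect to a fixed $\sigma$-finite measure. These messages are independent given the data and $H_{t-1}$, and appending them to $H_{t-1}$ gives $H_t$. Put
$$Q_i^t(x)=\prod_{t'\le t}Q_{it'}(Z_{it'}\mid x,H_{t'-1}).$$
The protocol is *$\alpha$-LDP* if $Q_i^t(x)\le e^\alpha Q_i^t(x')$ for all $i,t,x,x'$ and all transcripts. A user may speak in every round. An estimator $\hat f$ is a function of $H_R$.

Fix an integer $S\ge1$. For $1\le p\le\infty$, $d/p<s<S$ and $L>0$, let $\mathcal B(s,p,L)$ be the set of densities with
$$\|\Delta_h^Sf\|_p\le L|h|^s\qquad\text{for all }h\in\mathbb R^d .$$
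Here $\Delta^S_h$ is the $S$-th finite difference, and the norm is over the points where it is defined. This is a ball in the Besov space $B^s_{p,\infty}$, and $p=\infty$ gives the Hölder–Zygmund class. We write $\nu=s-d/p>0$.

The loss is $\|\hat f-f\|_r$. The *sparse zone* consists of the parameters with
$$r=\infty\qquad\text{or}\qquad r>p(s+d)/d .$$

Let $\ell_1=\log_2N$, $\ell_{k+1}=\max\{1,\log_2\ell_k\}$ and $\ell_\infty=1$. Let $\log^*N=\min\{k:\ell_k\le2\}$. The rates of interest are
$$\Psi_R(s)=\Big(\frac{\ell_1\,\ell_R}{N}\Big)^{\zeta(\nu)},\qquad \zeta(\nu)=\frac{\nu+d/r}{2\nu+2d}.$$

Constants $c,C,N_0$ may depend on $d$, $S$ and the parameters of the class and the risk. They never depend on $n$, $\alpha$, $R$ or $f$. We assume $N\ge N_0$ throughout.

### 2.1 Risk Lower Bounds

The benchmark is the rate for known smoothness. For $d=1$, $r<\infty$ and users who speak once, the lower bound in the next lemma is Proposition 2.2 of Butucea et al. (2020). Appendix B proves the version stated here.

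**Lemma 1.** *In the sparse zone, every $\alpha$-LDP protocol and estimator satisfy $\sup_{f\in\mathcal B(s,p,L)}\mathbb E\|\hat f-f\|_r\ge c\,\Psi_\infty(s)$. A one-round protocol that knows $(s,p,L)$ attains this rate.*

Our first main result shows that an adaptive protocol with few rounds must do worse. It is proved in Appendix C.

**Theorem 2.** *Fix $p,L,r$ and $d/p<s_1<s_2<S$, with $(s_2,p,r)$ in the sparse zone. For every $R\ge1$, every $R$-round $\alpha$-LDP protocol and every estimator,*
$$\sup_{s\in[s_1,s_2]}\ \sup_{f\in\mathcal B(s,p,L)}\frac{\mathbb E\|\hat f-f\|_r}{\Psi_R(s)}\ \ge\ c .$$

### 2.2 Multiwavelets and Private Queries

Let $\Pi$ be the space of polynomials of degree less than $S$ in each variable. We use the multiwavelets of Alpert (1993). Consider the functions on $[0,1)^d$ that are orthogonal to $\Pi$ and agree with an element of $\Pi$ on each of the $2^d$ dyadic subcubes. Fix an orthonormal basis of this space, which has $M=(2^d-1)S^d$ elements. Copy it to each half-open dyadic cube by translation and dilation, keeping the heights unchanged.

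We call the index $v$ of a resulting function $\psi_v$ a *node*. It has a cube $I_v$ of side $2^{-j}$, and $j=j(v)\ge0$ is its *level*. With $f_\Pi$ the projection of $f$ onto $\Pi$,
$$f=f_\Pi+\sum_v\theta_v\psi_v,\qquad \theta_v=2^{j(v)d}\int f\psi_v .$$
Choose $A=A(d,S)$ so that $A-1$ bounds all $|\psi_v|$ and a fixed orthonormal basis of $\Pi$. For a vector $z$ indexed by the nodes of level $j$,
$$\Big\|\sum_vz_v\psi_v\Big\|_r\le C2^{-jd/r}\|z\|_{\ell^r}.\tag{1}$$

Define the oscillation $\omega_v=\inf_{P\in\Pi}\|f-P\|_{L_\infty(I_v)}$. Since $\psi_v\perp\Pi$, we have $|\theta_v|\le A\omega_v$.

**Lemma 3.** *There is $C_1$ such that $\|(\omega_v)_{j(v)=j}\|_{\ell^p}\le C_12^{-j\nu}$ for all $f\in\mathcal B(s,p,L)$ and $j\ge0$.*

A finite family $(g_v)$ of functions indexed by nodes has *overlap $m$* if $|g_v|\le A$ and at most $Mm$ of them are nonzero at any point. Put $\sigma_j=2^{jd}/\sqrt N$.

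**Lemma 4.** *Let $(g_v)$ have overlap $m$, and let $wn\ge1$. There is a one-round $\alpha$-LDP procedure that takes one bit from each of $\lfloor wn\rfloor$ users and returns numbers $Y_v$ with $\mathbb EY_v=2^{j(v)d}\int g_vf$ and*
$$\mathbb P\Big(|Y_v-\mathbb EY_v|\ge x\,\sigma_{j(v)}\sqrt{m/w}\Big)\le2e^{-c_0x^2}\qquad\text{for all }x\ge0 .$$
*Here $c_0\in(0,1]$ depends only on $d$ and $S$.*

We call this procedure a *query with share $w$*. Every query uses new users and new randomness, so Lemma 4 holds conditionally on the past. Below, $\mathbb EY_v$ denotes this conditional mean. Both lemmas are proved in Appendix D.

## 3 Adaptation under Local Privacy: A Multiscale Screening Algorithm

Let $K=\lceil\log_2N\rceil$. The algorithm uses only the levels $0\le j<K$. Querying them all together has overlap $K$, and so noise of order $\sigma_j\sqrt K$. Thresholding polynomially many coefficients costs a second factor $\sqrt K$. Lemma 1 shows that the second factor is unavoidable. MMS reduces the first by lowering the overlap from round to round.

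### 3.1 Description of the MMS Algorithm

The inputs are $n,\alpha,R,d,S$ and the order $q\ge1$ of the moment of the loss to be controlled. We describe the case $2\le R\le\log^*N$. A larger $R$ is replaced by $\log^*N$, and $R=1$ is covered at the end of Section 4. Define
$$\lambda_j=\sigma_j\sqrt{K\ell_R},\qquad b_u=\ell_{R+1-u}\quad(1\le u\le R).$$
Then $b_1=\ell_R\ge1$, $b_R=\log_2N$, and $b_{u+1}=2^{b_u}\ge\frac32b_u$.

Put $\gamma=c_0/32$, $D=2d+S$ and $\Gamma=(q+1)(d+1)$. Let $\varepsilon_0$ and $C_2$ be the constants of Lemma 7 below. Fix a power of two $a_0\ge16$ such that
$$a_0^2\ge2\max\{A,C_2\},\qquad e^{\gamma a_0}\ge\max\{4M,1/\varepsilon_0\},\qquad\gamma a_0\ge\max\{D+1,\Gamma\}.\tag{2}$$

**Screening stages.** A *run* has a parameter $a$, which is a power of two in $[a_0,K]$. Its tolerances are $\varphi_u=e^{-\gamma ab_u}$. Its overlaps and shares are $m_1=K$, $w_1=a^{-3}$, and
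$$m_u=a\Big\lceil\frac K{b_u^2}\Big\rceil,\qquad w_u=\frac{m_ub_u}{a^3K}\qquad(2\le u\le R).$$
Stage $u$ turns a set of nodes $\mathcal S_u$ into a subset $\mathcal S_{u+1}$ in three steps.

1. For a node $v$, let $O_v$ be the set of points of $I_v$ that lie in cubes of $\mathcal S_u$ at $m_u$ or more distinct levels greater than $j(v)$. If $u\ge2$, discard each $v\in\mathcal S_u$ with $|O_v|>\varphi_{u-1}|I_v|$, where $|\cdot|$ is volume.
2. For each remaining $v\in\mathcal S_u$, let $g_v$ be the masked wavelet of Lemma 7, which vanishes on $O_v$. If $u=1$, then $O_v$ is empty and $g_v=\psi_v$. Query $(g_v)$ with share $w_u$.
3. Let $\mathcal S_{u+1}$ be the set of queried nodes with $|Y_v|>a^2\lambda_{j(v)}$.

If $g_v(x)\ne0$, then $j(v)$ is one of the $m_u$ greatest levels at which a cube of $\mathcal S_u$ contains $x$. The queried family therefore has overlap $m_u$. A node *survives* the run if it belongs to $\mathcal S_{R+1}$.

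**Full and thinned runs.** For each $a$, MMS performs two runs. All runs proceed in parallel.

- The *full run* starts with all nodes in $\mathcal S_1$ and performs stage $u$ in round $u$.
- The *thinned run* skips stage 1. It puts each node in $\mathcal S_2$ independently with probability $\varphi_1^4$ and performs stage $u$ in round $u-1$.

The thinned runs end after round $R-1$. Let $\hat J$ be the greatest level of a node that survives one of them, or $-1$ if there is none.

**Estimation.** In round $R$, MMS also queries the wavelets of each level $j$, with overlap $1$ and share
$$\bar w_j=\frac18\Big(\frac1K+\frac{\mathbf 1\{j\le\hat J\}}{(1+\hat J-j)^2}\Big).$$
Call the answers $\bar Y_v$, and let $\rho_j=\sigma_j\sqrt{\Gamma K/(c_0\bar w_j)}$. A further query with share $1/8$ is applied to the basis of $\Pi$, treated as level $0$. It gives an estimate $\hat f_\Pi$.

If $v$ survives no full run, set $y_v=0$. Otherwise, take the smallest $a$ whose full run $v$ survives, and let $y_v$ be the stage-$R$ answer $Y_v$ of that run. Let $\hat\theta_v$ be the point of $[\bar Y_v-\rho_j,\bar Y_v+\rho_j]$ nearest to $y_v$, truncated to $[-A2^{jd},A2^{jd}]$, where $j=j(v)$.

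> **Algorithm 1: MMS**
>
> **Rounds $1$ to $R-1$.** For each $a$, perform stages $1,\dots,R-1$ of the full run and stages $2,\dots,R$ of the thinned run. Compute $\hat J$.
>
> **Round $R$.** Perform stage $R$ of each full run. Query each level $j$ with share $\bar w_j$, and the basis of $\Pi$ with share $1/8$.
>
> **Output** $\hat f=\hat f_\Pi+\sum_{j(v)<K}\hat\theta_v\psi_v$.

There are enough users for these queries. One run uses a total share of at most $a^{-3}+a^{-2}\sum_u(1/b_u+b_u/K)\le7/a^2$, so all runs together use at most $1/4$. The other queries use at most $1/2$. Every share is at least $K^{-4}\ge1/n$.

**Theorem 5.** *For every $R\ge1$, MMS is $\alpha$-LDP, uses at most $R$ rounds, and takes at most one bit from each user. For all $L>0$ and all $(s,p,r)$ in the sparse zone with $d/p<s<S$,*
$$\sup_{f\in\mathcal B(s,p,L)}\big(\mathbb E\|\hat f-f\|_r^q\big)^{1/q}\le C\,\Psi_R(s).$$
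*The protocol does not depend on $s,p,L$ or $r$.*

This matches Theorem 2 with constants that are uniform in $R$. Since $\ell_R$ stays bounded exactly when $R\ge\log^*N-O(1)$, we obtain the number of rounds needed for free adaptation.

**Corollary 6.** *In the setting of Theorem 2, protocols with $R=R(N)$ rounds can attain the rate $\Psi_\infty(s)$, up to a constant and simultaneously over $[s_1,s_2]$, if and only if $R\ge\log^*N-O(1)$.*

### 3.2 Masked Wavelets

Setting $\psi_v$ to zero on $O_v$ would destroy its vanishing moments, and the smooth part of $f$ would then bias the answer. A polynomial correction removes this bias. The proof is in Appendix D.

**Lemma 7.** *There are $\varepsilon_0,C_2>0$, depending only on $d$ and $S$, with the following property. Let $O\subset I_v$ have $|O|\le\varepsilon|I_v|$, where $\varepsilon\le\varepsilon_0$. Let $P$ be the projection of $\psi_v$ onto $\Pi$ in $L_2(I_v\setminus O)$, and let $g_v=(\psi_v-P)\mathbf 1_{I_v\setminus O}$. Then $|g_v|\le A$ and, with $j=j(v)$,*
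$$\Big|2^{jd}\int g_vf\Big|\le A\omega_v,\qquad\Big|2^{jd}\int g_vf-\theta_v\Big|\le C_2\,\varepsilon\,\omega_v .$$

## 4 Analysis

This section proves Theorem 5. We split the error into the contributions of fine levels, coarse levels and a negligible remainder.

Fix $f\in\mathcal B(s,p,L)$. Let $J$ be the least integer with $C_12^{-J\nu}\le\lambda_J$. Then $0<J<K$, and
$$\lambda_J\asymp2^{-J\nu},\qquad2^{-J(\nu+d/r)}\asymp\Psi_R(s).\tag{3}$$

Consider a node of level $j$ queried at stage $u$ of a run with parameter $a$. The choice of shares gives $(a^2\lambda_j/2)^2\,w_u/(\sigma_j^2m_u)\ge ab_u/4$. Lemma 4 therefore yields
$$\mathbb P\big(|Y_v-\mathbb EY_v|\ge a^2\lambda_j/2\ \big|\ \text{past}\big)\le2e^{-8\gamma ab_u}\le\varphi_u^4.\tag{4}$$

Call $v$ *null* if $j(v)\ge J$. A null node of level $j$ has $\omega_v\le\lambda_j$ by Lemma 3. Hence $|\mathbb EY_v|\le a^2\lambda_j/2$ by Lemma 7 and (2), and so
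$$\mathbb P(v\in\mathcal S_{u+1}\mid\text{past})\le\varphi_u^4\qquad\text{for null }v.\tag{5}$$
For a thinned run and $u=1$, this holds by construction.

Let $\mathcal E$ be the event that both of the following hold:

- $|Y_v-\mathbb EY_v|<a^2\lambda_{j(v)}/2$ for every node queried at stage $R$ of any run;
- $|\bar Y_v-\theta_v|\le\rho_{j(v)}$ for every node of level less than $K$.

Each of these inequalities fails with probability at most $2N^{-\Gamma}$. There are at most $2MN^d$ nodes and $2K$ runs, so $\mathbb P(\mathcal E^c)\le N^{-q(d+1)}$. On $\mathcal E$ no null node survives any run, and hence $\hat J<J$. The definition of $\bar w_j$ then gives
$$\rho_j\le C\sqrt K\lambda_j\ \text{ always},\qquad\rho_j\le C(J-j)\lambda_j\ \text{ on }\mathcal E\cap\{\hat J\ge j\}.\tag{6}$$

**Error of one coefficient.** Let $v$ have level $j<K$, and put $\eta_v=K^{-D}\omega_v$. We have $\varphi_{R-1}\le\ell_1^{-(D+1)}$ by (2). By Lemma 7, every stage-$R$ answer therefore has bias $|\mathbb EY_v-\theta_v|\le\eta_v/2$. We claim that on $\mathcal E$,
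$$|y_v-\theta_v|\le|\theta_v|+\eta_v,\tag{7}$$
$$|y_v-\theta_v|\le a^2\lambda_j+\eta_v\quad\text{if }v\text{ survives the full run }a.\tag{8}$$

If $v$ survives no full run, then $y_v=0$ and (7) is immediate. Otherwise $y_v=Y_v$ comes from the smallest parameter $a'$ whose full run $v$ survives. Its noise is less than $a'^2\lambda_j/2$, which gives (8). Since $|Y_v|>a'^2\lambda_j$, the noise is also less than $|\mathbb EY_v|\le|\theta_v|+\eta_v/2$, which gives (7).

On $\mathcal E$, both intervals in the definition of $\hat\theta_v$ contain $\theta_v$. Thus $|\hat\theta_v-\theta_v|\le\min\{|y_v-\theta_v|,2\rho_j\}$. Define
$$\xi_j=\max_{j(v)=j}\min\big\{(|y_v-\theta_v|-\eta_v)_+,\ 2\rho_j\big\}.$$
Using (7), we obtain on $\mathcal E$
$$|\hat\theta_v-\theta_v|\le\min\{A\omega_v,\xi_j\}+\min\{K^{-D}\omega_v,2\rho_j\}.\tag{9}$$

**Error at fine levels.** For $j\ge J$, inequality (9) gives $|\hat\theta_v-\theta_v|\le(A+1)\omega_v$. This also holds for $j\ge K$, where we set $\hat\theta_v=0$. By (1), Lemma 3 and $r\ge p$, these levels contribute at most
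$$C\sum_{j\ge J}2^{-j(\nu+d/r)}\le C\Psi_R(s).$$

**Error at coarse levels.** The first step is to show that a given large coefficient is likely to survive. Put $\gamma'=\gamma/(S+d)$.

**Lemma 8.** *Let $v$ have level $j<J$, with $J-j\le\gamma'a$ and $|\theta_v|\ge2a^2\lambda_j$. Then $v$ survives the full run $a$ with probability at least $1-\varphi_1$. The same bound holds for the thinned run $a$, conditionally on any value of the level-$j$ part of $\mathcal S_2$ that contains $v$.*

If a level has few large coefficients, all of them are likely to survive a full run. If it has many, one of them is likely to survive a thinned run, and the whole level is then measured accurately in round $R$. This gives the next lemma. The two proofs are in Appendices E and F.

**Lemma 9.** *For $j<J$, $\ \big(\mathbb E[\xi_j^q\mathbf 1_{\mathcal E}]\big)^{1/q}\le C(J-j)^2\lambda_j$.*

To pass to the $L_r$ norm, let
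$$\beta=\max\Big\{\frac pr,\frac1{2D}\Big\}<1,\qquad\kappa=d-\frac dr-\beta(\nu+d),$$
where $p/r=0$ if $r=\infty$. If $\beta=p/r$, then $\kappa=d-p(s+d)/r$, which is positive in the sparse zone. Otherwise $1/r\le\beta=1/(2D)$, and $\kappa\ge d-\frac12>0$.

Suppose that $|z_v|\le\min\{x\omega_v,y\}$ on level $j$. Then $|z_v|\le(x\omega_v)^\beta y^{1-\beta}$. Since $r\beta\ge p$, Lemma 3 and (3) give
$$2^{-jd/r}\|z\|_{\ell^r}\le C2^{-jd/r}x^\beta y^{1-\beta}2^{-j\nu\beta}\le Cx^\beta\Big(\frac y{\lambda_j}\Big)^{1-\beta}2^{-\kappa(J-j)}\Psi_R(s).$$
Apply this to both terms of (9). For the second term, $x^\beta(y/\lambda_j)^{1-\beta}\le CK^{1/2-D\beta}\le C$ by (6). On $\mathcal E$, level $j$ thus contributes at most $C(1+\xi_j/\lambda_j)2^{-\kappa(J-j)}\Psi_R(s)$. By Lemma 9 and Minkowski's inequality, the levels $j<J$ together contribute at most
$$C\Psi_R(s)\sum_{k\ge1}k^22^{-\kappa k}\le C\Psi_R(s).$$

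**Remainder.** By Lemma 4, the polynomial part contributes $O(N^{-1/2})$. On $\mathcal E^c$, truncation bounds the error of the wavelet part by $CN^d$, so this event contributes $O(N^{-1})$. Both terms are $O(\Psi_R(s))$ because $\zeta(\nu)\le\frac12$. This proves Theorem 5 for $R\ge2$. All constants are bounded over compact intervals of $s$ in the sparse zone, as Corollary 6 requires.

For $R=1$, omit the runs and set $y_v=0$ and $\hat J=-1$. Then $\xi_j\le2\rho_j\le C\sigma_jK\le C\lambda_j$, and the same summation applies. ∎

## 5 Conclusion

We determined the cost of adapting to unknown smoothness under local privacy, for the sup-norm and throughout the sparse zone. With $R$ rounds, the effective sample size is divided by $\log^{(R)}N$, up to constants. The logarithmic loss of earlier estimators can thus be removed completely, but not with any fixed number of rounds. Our results do not cover $r\le p(s+d)/d$ or growing $\alpha$, and we have not optimized the constants.

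## Appendix A. Other Related Work

Kroll (2019) and Schluttenhofer and Johannes (2022) study adaptive private estimation at a fixed point. Khan and Randrianarisoa (2026) study adaptive $L_2$ confidence sets without interaction. Acharya et al. (2021) obtain adaptive rates under communication constraints, up to logarithmic factors. Interaction is known to improve locally private testing (Berrett and Butucea, 2020) and the estimation of quadratic functionals (Butucea et al., 2023). Joseph et al. (2019) compare sequential and full interaction.

Several of our tools have precedents.

- **Screening.** Repeatedly discarding coordinates that look null is the idea of distilled sensing (Haupt et al., 2011). Tower-type schedules, and iterated logarithms in round complexity, appear in best arm identification (Agarwal et al., 2017). There the cost of a round depends on the number of remaining candidates, whereas here it depends on their worst-case overlap.
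- **Allocation.** Choosing a sampling allocation from a rough first phase, with a suboptimal procedure as a safeguard, is used in bandits by Lattimore and Szepesvári (2017) and Shidani and Vakili (2024).
- **Masks.** Removing small subsets of cubes to reduce overlap is related to sparse families in dyadic analysis (Lerner and Nazarov, 2019).
- **Queries.** Lemma 4 is a Gaussian form of the hemisphere mechanism of Duchi et al. (2018). Public randomness reduces the message to one bit, as in Bassily and Smith (2015).
- **Lower bounds.** We use the one-user change of measure of Duchi and Rogers (2019), and an information budget over orthogonal perturbations as in Duchi et al. (2018) and Acharya et al. (2023). The final step is the superefficiency argument of Lepski (1990) and Brown and Low (1996).

## Appendix B. Proof of Lemma 1

**Perturbations.** Let $\chi$ be the $d$-fold tensor product of a compactly supported orthonormal wavelet with $S$ continuous derivatives (Daubechies, 1992). The functions $\chi_v=2^{jd/2}\chi(2^j\cdot-k)$, indexed by $v=(j,k)$, are orthonormal and have mean zero. For each large $j$, choose a set $V_j$ of at least $c2^{jd}$ indices of level $j$ whose functions have disjoint supports inside the unit cube.

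Given $\Lambda\ge1$, define for $v\in V_j$
$$f_v=1+\tau_j\chi_v,\qquad\tau_j^2=2^{jd}\Lambda/N .$$
Then
$$\|f_v-1\|_1\le C\sqrt{\Lambda/N},\qquad\delta_j:=\|f_v-1\|_r=\|\chi\|_r\,\sigma_j\sqrt\Lambda\,2^{-jd/r}.$$
Also, $\|\Delta_h^Sf_v\|_p\le C\sigma_j\sqrt\Lambda\,2^{-jd/p}\min\{1,(2^j|h|)^S\}$. Hence there is $c_L>0$, independent of $s$, such that
$$\sigma_j\sqrt\Lambda\le c_L2^{-j\nu}\quad\Longrightarrow\quad f_v\in\mathcal B(s,p,L).\tag{10}$$
We take $c_L\le1/\|\chi\|_\infty$, which ensures $f_v\ge0$.

**Likelihood ratios.** Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the transcript under the uniform density and under $f_v$. Let $\pi_i^t=Q_i^t/\int Q_i^t$, with $\pi_i^0=1$. Privacy gives $e^{-\alpha}\le\pi_i^t\le e^\alpha$, so $|\pi_i^t-1|\le2\alpha$. Given the seed and the data, the density of the messages is $\prod_iQ_i^t(X_i)$. Integrating over the data shows that the likelihood ratio of $H_t$ is
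$$W_v^t=\frac{d\mathbb P_v}{d\mathbb P_0}(H_t)=\prod_i\langle\pi_i^t,f_v\rangle.\tag{11}$$

**Lower bound.** Let $z_i=1/\langle\pi_i^R,f_v\rangle$. This is the likelihood ratio, relative to $\mathbb P_v$, of the law in which $X_i$ alone is made uniform. Thus $\mathbb E_vz_i=1$. Moreover, $z_i\in[1/e,e]$ and $|z_i-1|\le2e\alpha\|f_v-1\|_1$. On this interval $-\ln z\le1-z+C(z-1)^2$, so
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\sum_i\mathbb E_v[-\ln z_i]\le CN\|f_v-1\|_1^2\le C\Lambda .$$

Take $\Lambda=c'\ln N$, and let $j$ be the greatest level satisfying the condition in (10). Then $\ln|V_j|\ge c\ln N$. For small $c'$, each divergence is therefore at most $\frac1{10}\ln|V_j|$. The densities $1$ and $(f_v)_{v\in V_j}$ are $\delta_j$-separated in $L_r$. Under these two conditions, Fano's method (Tsybakov, 2009, Theorem 2.5) gives maximal risk at least $c\delta_j\ge c\Psi_\infty(s)$.

**Upper bound.** Define $\lambda_j$ and $J$ with $\ell_R$ replaced by $1$. Perform only the estimation step of MMS, with $y_v=0$ and $\hat J=J-1$. Then $\xi_j\le2\rho_j\le C(J-j)\lambda_j$ for $j<J$. The summation in Section 4 gives risk at most $C\Psi_\infty(s)$. ∎

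## Appendix C. Proof of Theorem 2

We use the notation of Appendix B. Let $I_v^t$ be the Kullback–Leibler divergence of the conditional law of the round-$t$ messages, given $H_{t-1}$, under $\mathbb P_v$ from that under $\mathbb P_0$. The next lemma limits how quickly a protocol can concentrate on the true alternative.

**Lemma 10.** *Let $\mu$ be a probability distribution on finitely many alternatives. Suppose that $\sum_v\mu_vI_v^t\le b$ almost surely, for each $t$. Define*
$$T_0=1,\qquad T_t=T_{t-1}\exp\big(2^{t+2}(bT_{t-1}+1)\big).$$
*Then every event $\mathcal A$ determined by $H_R$ satisfies $\sum_v\mu_v\mathbb P_v(\mathcal A)\le\frac14+T_R\,\mathbb P_0(\mathcal A)$.*

*Proof.* Let $\mathcal G_v^t=\{W_v^t\le T_t\}$. Both $I_v^t$ and $\mathcal G_v^{t-1}$ are determined by $H_{t-1}$. A change of measure therefore gives
$$\sum_v\mu_v\mathbb E_v\big[I_v^t\mathbf 1_{\mathcal G_v^{t-1}}\big]\le T_{t-1}\,\mathbb E_0\sum_v\mu_vI_v^t\le bT_{t-1}.$$
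Since $x(\ln x)_-\le1$ for $x>0$, we also have
$$\mathbb E_v\big[(\ln(W_v^t/W_v^{t-1}))_+\ \big|\ H_{t-1}\big]\le I_v^t+1 .$$
On $\mathcal G_v^{t-1}\setminus\mathcal G_v^t$, this logarithm exceeds $\ln(T_t/T_{t-1})$. By Markov's inequality,
$$\sum_v\mu_v\mathbb P_v(\mathcal G_v^{t-1}\setminus\mathcal G_v^t)\le\frac{bT_{t-1}+1}{\ln(T_t/T_{t-1})}=2^{-t-2}.$$
The event $\mathcal G_v^0$ always holds, so summing over $t$ gives $\sum_v\mu_v\mathbb P_v(W_v^R>T_R)\le\frac14$. Finally, $\mathbb P_v(\mathcal A\cap\mathcal G_v^R)\le T_R\mathbb P_0(\mathcal A)$. ∎

Let $\underline\nu=s_1-d/p$ and $\bar\nu=s_2-d/p$, and let $\nu_*$ be their midpoint. The function $\zeta$ is strictly increasing because $r>1$. Put
$$\kappa_0=\min\Big\{\frac1{10},\ \frac{\zeta(\bar\nu)-\zeta(\nu_*)}4\Big\}.$$
If $\ell_R\le16/\kappa_0$, the theorem follows from Lemma 1. Assume from now on that $\ell_R>16/\kappa_0$.

**The prior.** Let $1\le\Lambda\le\ln^3N$, to be chosen below. Define $\nu_j$ by $\sigma_j\sqrt\Lambda=c_L2^{-j\nu_j}$, that is,
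$$2^{j(\nu_j+d)}=c_L\sqrt{N/\Lambda}.$$
Let $\mathcal J=\{j:\underline\nu\le\nu_j\le\nu_*\}$. Then $|\mathcal J|\ge c\ln N$, uniformly in $\Lambda$. For $j\in\mathcal J$ and $v\in V_j$, (10) and the formula for $\delta_j$ give
$$f_v\in\mathcal B(\nu_j+d/p,\,p,\,L),\qquad\delta_j\ge c(\Lambda/N)^{\zeta(\nu_j)}.\tag{12}$$
Give each such $v$ the weight $\mu_v=1/(|\mathcal J||V_j|)$.

**The information in one round.** Given $H_{t-1}$, the messages of round $t$ are independent under both $\mathbb P_0$ and $\mathbb P_v$. By the factorization in (11), the likelihood ratio of the message of user $i$ is
$$\frac{\langle\pi_i^t,f_v\rangle}{\langle\pi_i^{t-1},f_v\rangle}=1+\tau_j\frac{\langle\pi_i^t-\pi_i^{t-1},\chi_v\rangle}{\langle\pi_i^{t-1},f_v\rangle}.$$
The denominator is at least $1/e$. Bounding each user's divergence by the $\chi^2$-divergence gives
$$I_v^t\le e^2\tau_j^2\sum_i\mathbb E_0\big[\langle\pi_i^t-\pi_i^{t-1},\chi_v\rangle^2\ \big|\ H_{t-1}\big].$$
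By Bessel's inequality, applied to all levels together, $\sum_v\langle\pi_i^t-\pi_i^{t-1},\chi_v\rangle^2\le16\alpha^2$. Also, $\mu_v\tau_j^2\le C\Lambda/(N\ln N)$. Hence
$$\sum_v\mu_vI_v^t\le C_3\Lambda/\ln N,$$
with $C_3$ independent of $\Lambda$. Set $b=\kappa_0\ell_R/16\ge1$ and $\Lambda=b\ln N/C_3$. Then Lemma 10 applies, and $\Lambda\asymp\ell_1\ell_R$.

**The growth of $T_t$.** We show by induction that $\ln T_t\le\kappa_0\ell_{R+1-t}$ for $1\le t\le R$. First, $\ln T_1=8(b+1)\le\kappa_0\ell_R$.

For $t\ge2$ we have $T_{t-1}\ge\max\{b,2^{t+4}\}$, so
$$\ln T_t\le T_{t-1}+2^{t+3}bT_{t-1}\le T_{t-1}^3.$$
Write $\ell=\ell_{R+2-t}$. Then $\ell>16/\kappa_0$ and $2^\ell=\ell_{R+1-t}$. The induction hypothesis gives
$$\ln T_t\le e^{3\kappa_0\ell}\le2^{\ell/2}\le\kappa_02^\ell,$$
which completes the induction. In particular, $T_R\le N^{2\kappa_0}$.

**The risk.** The uniform density belongs to $\mathcal B(s_2,p,L)$. We may therefore assume $\mathbb E_0\|\hat f-1\|_r\le\Psi_R(s_2)$, since otherwise the theorem holds.

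Let $\delta=\min_{j\in\mathcal J}\delta_j\ge cN^{-\zeta(\nu_*)}$, and let $\mathcal A=\{\|\hat f-1\|_r>\delta/2\}$. Markov's inequality gives $\mathbb P_0(\mathcal A)\le N^{-3\kappa_0}$ for large $N$. By Lemma 10, some $j\in\mathcal J$ and $v\in V_j$ satisfy
$$\mathbb P_v(\mathcal A)\le\tfrac14+N^{-\kappa_0}\le\tfrac12.$$
Outside $\mathcal A$ we have $\|\hat f-f_v\|_r\ge\delta_j/2$. By (12),
$$\mathbb E_v\|\hat f-f_v\|_r\ge\delta_j/4\ge c\,\Psi_R(\nu_j+d/p).$$
Since $\nu_j+d/p\in[s_1,s_2]$, the theorem follows. ∎

## Appendix D. Proofs of Lemmas 3, 4 and 7

**Proof of Lemma 3.** We use the Whitney–Jackson estimate for piecewise polynomials (see DeVore and Popov, 1988). It states that for each $j$ there is a function $P_j$, equal to an element of $\Pi$ on each cube of level $j$, with
$$\|f-P_j\|_p\le C\sup_{|h|\le2^{-j}}\|\Delta_h^Sf\|_p\le CL2^{-js}.$$
Vanishing moments and Hölder's inequality give $|\theta_v|\le A2^{jd/p}\|f-P_j\|_{L_p(I_v)}$. The coefficients of level $j$ therefore have $\ell^p$ norm at most $C2^{-j\nu}$. In particular, the expansion of $f$ converges uniformly.

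On a cube of level $j$, the function $f_\Pi$ and the terms of levels below $j$ add up to an element of $\Pi$. Thus, for $j(v)=j$,
$$\omega_v\le MA\sum_{i\ge j}\max\{|\theta_{v'}|:j(v')=i,\ I_{v'}\subset I_v\}.$$
By Minkowski's inequality, the $\ell^p$ norm over level $j$ is at most $C\sum_{i\ge j}2^{-i\nu}\le C_12^{-j\nu}$. ∎

**Proof of Lemma 4.** Let $t_\alpha=\tanh(\alpha/2)\ge\alpha/3$ and $n'=\lfloor wn\rfloor\ge wn/2$. User $i$ forms the vector $z_i=(g_v(X_i))_v/(A\sqrt{Mm})$, which has Euclidean norm at most $1$. Let $G_i$ be an independent public standard Gaussian vector. The user sends $Z_i\in\{-1,1\}$ with
$$\mathbb E[Z_i\mid X_i,G_i]=t_\alpha\|z_i\|_2\operatorname{sign}\langle G_i,z_i\rangle .$$
Each value has probability between $1/(1+e^\alpha)$ and $e^\alpha/(1+e^\alpha)$, so the message is $\alpha$-LDP.

Rotation invariance gives $\mathbb E[Z_iG_i\mid X_i]=t_\alpha\sqrt{2/\pi}\,z_i$. Hence
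$$Y_v=\frac{2^{j(v)d}A\sqrt{\pi Mm/2}}{n't_\alpha}\sum_iZ_iG_{iv}$$
has the required mean. The summands are independent and $|Z_iG_{iv}|=|G_{iv}|$. After centering, they are therefore sub-Gaussian with an absolute constant, and the tail bound follows. ∎

**Proof of Lemma 7.** By rescaling, assume that $I_v$ is the unit cube. Let $(P_k)$ be the orthonormal basis of $\Pi$. Its Gram matrix on $I_v\setminus O$ differs from the identity by $O(\varepsilon)$ in each entry. Also,
$$\int_{I_v\setminus O}\psi_vP_k=-\int_O\psi_vP_k=O(\varepsilon).$$
For small $\varepsilon_0$, the normal equations give $\|P\|_\infty\le C\varepsilon\le1$. Hence $|g_v|\le A$ and $\|g_v-\psi_v\|_1\le C_2\varepsilon$. Both $g_v$ and $g_v-\psi_v$ are orthogonal to $\Pi$. Subtracting from $f$ its best uniform approximation in $\Pi$ gives the two inequalities. ∎

## Appendix E. Proof of Lemma 8

For a thinned run, all probabilities below are conditional on the level-$j$ part of $\mathcal S_2$. Null nodes lie at other levels, so (4) and (5) remain valid. The node $v$ can be lost in step 1 or step 3 of a stage.

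**Loss in step 1.** Let $u\ge2$ and $x\in I_v$. Fewer than $J-j\le a/2\le m_u/2$ levels lie strictly between $j$ and $J$. So if $x\in O_v$, then at least $m_u/2\ge K/b_u^2$ null nodes of $\mathcal S_u$ have cubes containing $x$.

By (5), the expected number of such nodes is at most $MK\varphi_{u-1}^4$. Markov's inequality and (2) give
$$\mathbb P(x\in O_v)\le Mb_u^2\varphi_{u-1}^4=M4^{b_{u-1}}\varphi_{u-1}^4\le\varphi_{u-1}^3 .$$
Integrating over $x$ and applying Markov's inequality again,
$$\mathbb P\big(|O_v|>\varphi_{u-1}|I_v|\big)\le\varphi_{u-1}^2 .$$

**Loss in step 3.** By Lemma 3, the definition of $J$ and $J-j\le\gamma'a$,
$$\omega_v\le2^{(J-j)(\nu+d)}\lambda_j\le e^{\gamma a}\lambda_j .$$
At stage 1 the answer is unbiased. At a later stage, Lemma 7 bounds its bias by $C_2\varphi_{u-1}\omega_v\le C_2\lambda_j\le a^2\lambda_j/2$. In both cases $|\mathbb EY_v|\ge\frac32a^2\lambda_j$. By (4), the node fails the test of stage $u$ with probability at most $\varphi_u^4$.

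We have $\varphi_1\le\frac14$ and $\varphi_{u+1}^2\le\varphi_u^3\le\varphi_u^2/4$. The total probability of losing $v$ is therefore at most $\sum_u(\varphi_u^2+\varphi_u^4)\le4\varphi_1^2\le\varphi_1$. ∎

## Appendix F. Proof of Lemma 9

Let $a_*$ be the least power of two that is at least $\max\{a_0,(J-j)/\gamma'\}$. Then $a_*\le C(J-j)$. We show that there is a constant $C_4$ such that, for every power of two $a\ge a_*$,
$$\mathbb P\big(\mathcal E\cap\{\xi_j>C_4a^2\lambda_j\}\big)\le2e^{-\gamma a}.\tag{13}$$

If $8a>K$, the event is empty for large $C_4$, because $\xi_j\le2\rho_j\le C\sqrt K\lambda_j$. Suppose that $8a\le K$, so that the runs $a$ and $8a$ both exist. Put
$$\varphi=e^{-\gamma ab_1}\le e^{-\gamma a},\qquad\mathcal T=\{v:j(v)=j,\ |\theta_v|\ge128a^2\lambda_j\}.$$
The set $\mathcal T$ is not random.

**Case 1: $|\mathcal T|\le\varphi^{-5}$.** The first tolerance of the run $8a$ is $\varphi^8$. By Lemma 8 and a union bound, all nodes of $\mathcal T$ survive the full run $8a$ with probability at least $1-\varphi^3$. When this happens and $\mathcal E$ holds, apply (8) to the nodes in $\mathcal T$ and (7) to the other nodes of level $j$. This gives $\xi_j\le128a^2\lambda_j$.

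**Case 2: $|\mathcal T|>\varphi^{-5}$.** The thinned run $a$ samples each node with probability $\varphi^4$. It misses all of $\mathcal T$ with probability at most $e^{-1/\varphi}\le\varphi$. Otherwise, take the first sampled node of $\mathcal T$ in a fixed order. By Lemma 8, it survives with conditional probability at least $1-\varphi$.

Thus $\hat J\ge j$ with probability at least $1-2\varphi$. When this happens and $\mathcal E$ holds, (6) gives $\xi_j\le2\rho_j\le C(J-j)\lambda_j\le Ca\lambda_j$.

This proves (13). Summing over powers of two,
$$\mathbb E[\xi_j^q\mathbf 1_{\mathcal E}]\le(C_4a_*^2\lambda_j)^q+\sum_{a\ge a_*}2e^{-\gamma a}(4C_4a^2\lambda_j)^q\le C\big((J-j)^2\lambda_j\big)^q .\qquad∎$$
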